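# When Are the Types Apart? Sharp Limits on Detecting Separation in a Graded Gaussian Mixture Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A graded Gaussian mixture describes each observation as a Beta-weighted average of independent draws from two Gaussian types. Dharmawan and Chin proved the model identifiable and gave Cramér–Rao evidence that the separation of the type means is cheap to estimate once the concentration $c$ is supplied. We show that this does not extend to large $c$, because a difference in means can be traded for a difference in variances. Take the scalar symmetric model whose means lie $2d$ within-type standard deviations apart. For fixed $d$ and $c\to\infty$, distinguishing it from Beta models with equal type means, and with mean membership bounded away from $0$ and $1$, takes order $c^{14}$ observations. Supplying $c$ lowers this only to order $c^{12}$. If the competing membership law is unrestricted, the sample size is $\exp\{\Theta(c^{3/2}/d)\}$, uniformly over $c\ge4\max(1,d^2)$, and the lower bound already holds against two identical types. Each lower bound is matched by a test.

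## 1 Introduction

A membership weight places a unit somewhere between two types. This reading presupposes that the types differ, usually in their means. We ask how much data it takes to establish that they do, in the graded Gaussian mixture model of Dharmawan and Chin (2026):

$$X=UY_1+(1-U)Y_2,\qquad Y_k\sim\mathcal N(\mu_k,\sigma_k^2),\quad U\sim\mathrm{Beta}(a,b).\tag{1}$$

The three variables are independent. The concentration is $c=a+b$ and the mean membership is $\pi=a/c$.

Dharmawan and Chin show that the parameters are identified when the types differ, and that a mixture with hard memberships can imitate the symmetric model through five cumulants. Their Cramér–Rao calculations, tabulated at $d=3$ and $c\le8$, attribute most of the cost of estimating the separation to learning $c$. They also report that for $c\ge10$ the likelihood has competing maxima, some with nearly coincident means, even when $c$ is supplied.

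We identify a mechanism that produces such rivals and find its exact cost. Up to independent Gaussian noise, $X$ is a product of two independent factors: the shifted membership and the contrast $Y_1-Y_2$. At large $c$ both are nearly Gaussian, and the data cannot easily tell which one has the nonzero mean. A nonzero mean in the contrast is a separation of the types. A nonzero mean in the shifted membership needs only a slight asymmetry in the variances or the Beta law.

**Contributions.**

- Equal-mean Beta models that match the symmetric model in seven cumulants with the same concentration, and in nine with a slightly different one. For fixed $d$ and large $c$ they give the sharp sample sizes $c^{12}$ and $c^{14}$. The upper bounds keep the rival's mean membership away from $0$ and $1$ (Section 4).
- The sharp order $c^{3/2}/d$ for the logarithm of the sample size when the rival's membership law is arbitrary and $c\ge4\max(1,d^2)$. Identifiability therefore cannot be strengthened to a polynomial sample bound without restricting that law (Section 5).

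## 2 Model and Related Work

### 2.1 Separated and equal-mean models

Put $u_0=\sigma_2^2/(\sigma_1^2+\sigma_2^2)$. The variables $u_0Y_1+(1-u_0)Y_2$ and $Y_1-Y_2$ are uncorrelated, hence independent. So, for a constant $\mu$ and independent standard normals $Z,Z'$,

$$X=\mu+\omega\{Z'+T(A+Z)\},\tag{2}$$

where

$$\omega^2=u_0\sigma_1^2,\qquad T=\frac{U-u_0}{\sqrt{u_0(1-u_0)}},\qquad A=\frac{\mu_1-\mu_2}{\sqrt{\sigma_1^2+\sigma_2^2}}.$$

**The truth.** Throughout, $f$ is the symmetric model with $a=b=r=c/2$, variances $2$, and means $\pm A$, where $A=\sqrt2\,d>0$. The scale is immaterial. With $W=2U-1$, it is the law of $Z'+W(A+Z)$. We write $\lambda=d^2$.

**The rivals.** If $\mu_1=\mu_2$, then $X$ has the law of $\mu+\sqrt V Z$ with $V=\omega^2(1+T^2)$. Fix $\pi_0\in(0,\frac12)$ and consider four classes.

- $\mathcal E$: models (1) with $\mu_1=\mu_2$ and $\pi\in[\pi_0,1-\pi_0]$, with any variances and any concentration $c'$.
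- $\mathcal E_c$: the members of $\mathcal E$ with $c'=c$.
- $\mathcal I$: both types equal to $\mathcal N(0,2)$, with any law of $U$ on $[0,1]$. These are the laws of $\sqrt VZ$ with $V\in[1,2]$.
- $\mathcal S$: all laws of $\mu+\sqrt VZ$ with $V>0$ independent of $Z$. This class contains the other three.

For a class $\mathcal H$, let $n^*(\mathcal H)$ be the least $n$ for which some test $\phi$ satisfies

$$f^{\otimes n}(\phi=1)+\sup_{g\in\mathcal H}g^{\otimes n}(\phi=0)<\tfrac12 .$$

We write $H^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$. The symbols $\varphi$, $\mathrm{He}_k$, $\kappa_k$ and $(a)_j$ denote the standard normal density, the probabilists' Hermite polynomials, cumulants and rising factorials.

### 2.2 Related work

**The graded model.** The closest earlier bound is that of Dharmawan and Chin (2026). Their marginal has positive excess kurtosis exactly when $c>c_0(d)=4d^4/(4d^2+1)$, and there their look-alike has equal means. Its sixth cumulant is zero, while $\kappa_6(f)\asymp c^{-3}$ at fixed $d$, so it certifies $O(c^6)$ observations. It has hard memberships, and so gives no bound when $c$ is supplied. Nguyen and Ho (2026) obtain separation-dependent rates for Gaussian admixtures, where an observation selects a type instead of averaging draws.

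**Moments and mixtures.** Lower bounds by moment matching follow Hardt and Price (2015) and Wu and Yang (2020), and we use the Hermite expansion of divergences as in the latter. Ma, Wu and Yang (2024) study approximation by finite mixtures through moment matrices. Nguyen, Le, Rinaldo and Ho (2026) give minimax rates for finite location–scale mixtures. Nguyen and Nguyen (2026) characterize exact identifiability of mixing measures on curves in the mean–variance plane. Our question is quantitative and compares a parabola in that plane with a vertical line.

**Classical ingredients.** The symmetry of a product of two Gaussians in their standardized means goes back to Craig (1936). Andrews and Mallows (1974) characterize Gaussian scale mixtures. Section 5 uses the idea, due to Newman and Rivlin (1976), that $y^j$ is well approximated in degree about $\sqrt j$. We prove the weighted approximation bound and the Markov-type inequality that we need.

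## 3 A Formal Law for the Variance

For $a,s>0$, let $\mathsf B_{a,s}$ be the linear functional on polynomials with $\mathsf B_{a,s}(y^j)=(a)_j/(s)_j$. For $a<s$ it is expectation under $\mathrm{Beta}(a,s-a)$. Let $K\sim\mathrm{Poisson}(\lambda)$ and define

$$L=\mathbb E\,\mathsf B_{K+1/2,\;r+1/2}.$$

**Lemma 1 (Formal variance law).** *(a) The odd moments of $f$ vanish, and*

$$\frac{\mathbb E_f\mathrm{He}_{2j}(X)}{(2j-1)!!}=L(y^j)=\frac{\mathbb E(A+Z)^{2j}}{(c+1)(c+3)\cdots(c+2j-1)}.$$

*(b) Some $g\in\mathcal I$ has $\mathrm{TV}(f,g)\le\mathbb P(K\ge r)$.*

*Proof.* We have $\mathbb E\,\mathrm{He}_k(Z'+x)=x^k$, $W^2\sim\mathrm{Beta}(\frac12,r)$, and $(A+Z)^2\sim\chi^2_{2K+1}$ given $K$. The $j$th moment of $W^2\chi^2_{2k+1}$ is

$$2^j(\tfrac12)_j(k+\tfrac12)_j/(r+\tfrac12)_j.$$

This gives (a). For $k<r$ it is also the $j$th moment of $BZ^2$, with $B\sim\mathrm{Beta}(k+\frac12,r-k)$ independent of $Z$, and these moments determine the law. Since $W$ is symmetric, $X$ given $K=k<r$ has the law of $\sqrt{1+B}\,Z$. This gives (b). ∎

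Since $\mathbb E\,\mathrm{He}_{2j}(\sqrt VZ)=(2j-1)!!\,\mathbb E(V-1)^j$, the functional $L$ plays the role of the law of $V-1$. Part (b) is already informative. At $d=1$ and $c=20$ its bound is below $1.2\times10^{-7}$, so four million observations cannot exclude identical types.

## 4 Beta Memberships

In this section $d$ and $\pi_0$ are fixed, constants may depend on them, and $c\to\infty$. Proofs are in Appendix A.

### 4.1 Equal-mean twins

**Proposition 2 (Twins).** *For large $c$ there are $g_7\in\mathcal E_c$ and $g_9\in\mathcal E$ whose cumulants equal those of $f$ through orders $7$ and $9$, respectively. Both have*

$$c'=c+O(c^{-1}),\qquad \pi=\frac12+\frac{3A}{8\sqrt c}+O(c^{-1}),\qquad \frac{\sigma_1^2}{\sigma_2^2}=1+\frac{A}{2\sqrt c}+O(c^{-1}).$$

*The first discrepancies are*

$$\kappa_8(g_7)-\kappa_8(f)\sim8!\,\frac{\lambda(14\lambda^3+46\lambda^2+36\lambda+9)}{4(5\lambda+3)}\,c^{-6},$$

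$$\kappa_{10}(g_9)-\kappa_{10}(f)\sim10!\,\frac{\lambda^2(7\lambda+10)}{10}\,c^{-7}.$$

*Moreover $H^2(f,g_7)=O(c^{-12})$ and $H^2(f,g_9)=O(c^{-14})$.*

Counting matched cumulants would give discrepancies of order $c^{-4}$ and $c^{-5}$. The extra factor $c^{-2}$ has a structural cause. The moments of truth and twin obey the same three-term recurrence, except that one coefficient is approximately a square root for the truth and linear for the twin. Only the curvature of the square root separates them.

**Proposition 3 (No closer rival).** *There is $\eta>0$ such that, for large $c$, every $g\in\mathcal E_c$ differs from $f$ by at least $\eta c^{-6}$ in one of the first twelve moments. For $g\in\mathcal E$ the same holds with $\eta c^{-7}$.*

### 4.2 Sharp sample sizes

**Theorem 4 (Separated against equal means).** *For fixed $d>0$ and $\pi_0\in(0,\frac12)$, as $c\to\infty$,*

$$n^*(\mathcal E_c)\asymp c^{12},\qquad n^*(\mathcal E)\asymp c^{14}.$$

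*A test based on twelve sample moments attains both rates.*

**Corollary 5 (Estimating the separation).** *There is $\eta>0$ such that, for large $c$ and $n\le\eta c^{12}$, every estimator of $|\mu_1-\mu_2|/2$ errs by at least $A/2$ with probability at least $\frac14$ under $f$ or under $g_7$. This holds even if $c$ is supplied.*

If symmetry is supplied along with $c$, then $O(c^4)$ observations determine $d$ to any fixed relative accuracy, because the excess kurtosis is asymptotic to $(24d^2+6)/c^2$. Allowing asymmetries of order $c^{-1/2}$ thus costs a factor of at least order $c^8$. A Cramér–Rao bound does not register the twin, whose separation is far from the true one.

## 5 Arbitrary Memberships

Now the rival may use any membership law. In this section $c\ge4\max(1,d^2)$, that is, $r\ge2$ and $\lambda\le r/2$. All constants are absolute. Proofs are in Appendix B.

The terms of $L$ with $K>r$ are not positive functionals. One might therefore expect the distance to $\mathcal I$ to be about $\mathbb P(K\ge r)$, which is $e^{-\Theta(c\log c)}$ at fixed $d$. It is far smaller, because the positive terms absorb the others on all polynomials of degree up to order $c^{3/2}/d$.

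**Proposition 6 (Identical-type look-alike).** *Let $N=\lfloor r^{3/2}/(33d)\rfloor$ and suppose $N\ge2r$. Then some $g\in\mathcal I$ has the same first $4N+3$ moments as $f$, and $\mathrm{TV}(f,g)\le e^{-N/2}$.*

At a larger constant multiple of that degree, $L$ takes a negative value on a square. This separates $f$ from every scale mixture.

**Proposition 7 (Distance to scale mixtures).** *If $F$ and $G$ are the distribution functions of $f$ and of any member of $\mathcal S$, then $\sup_x|F(x)-G(x)|\ge\exp(-Cc^{3/2}/d)$.*

**Theorem 8 (Separated against identical types).** *There are absolute constants $\eta,C>0$ such that, for all $d>0$ and $c\ge4\max(1,d^2)$,*

$$\eta\exp(\eta c^{3/2}/d)\le n^*(\mathcal I)\le n^*(\mathcal S)\le\exp(Cc^{3/2}/d).$$

*A Kolmogorov–Smirnov test attains the upper bound.*

## 6 Discussion and Limitations

At large concentration, evidence that the type means differ rests heavily on the assumed membership law. At fixed $d$, the Beta assumption takes the required sample size from $\exp\{\Theta(c^{3/2})\}$ to order $c^{14}$. Supplying $c$ exactly saves a further factor $c^2$. Supplying it only up to a fixed positive error does not change the order, since $g_9$ has concentration $c+O(1/c)$.

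**Limitations.** The data are scalar, the truth is symmetric, and the tests are calibrated to a given $f$. Theorem 4 is asymptotic and does not contradict the tables of Dharmawan and Chin at $c\le8$. Its upper bounds use the restriction on $\pi$, while its lower bounds hold without it.

Below $c_0(d)\approx d^2$, negative kurtosis separates $f$ from every scale mixture. Lemma 1(b) gives a lower bound exponential in $c$ once $c/d^2$ exceeds $2$ by a fixed margin. We have not determined whether exponential growth begins at $c_0(d)$.

## A Proofs for Section 4

Write $\epsilon=1/c$, $\nu=A^2=2\lambda$ and $e_k=\mathbb E(A+Z)^k$, so that $e_{k+1}=Ae_k+ke_{k-1}$. Expansions in $\epsilon$ are used only for finitely many indices.

### A.1 A common recurrence

**The rival.** Let $S=\sqrt c\,T$ and $m_k=\mathbb ES^k$. Apply the identity $\mathbb E[U(1-U)h'(U)]=c'\,\mathbb E[(U-\pi)h(U)]$ to $h=T^k$. This gives

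$$(\gamma+\epsilon k)m_{k+1}=(\alpha+\beta k)m_k+km_{k-1},\qquad m_0=1,\tag{3}$$

where

$$\gamma=\frac{c'}c,\qquad\alpha=\frac{c'(\pi-u_0)}{\sqrt{c\,u_0(1-u_0)}},\qquad\beta=\frac{1-2u_0}{\sqrt{c\,u_0(1-u_0)}}.\tag{4}$$

Define normalized cumulants $\mathsf k_1=\kappa_2$ and $\mathsf k_j=c^j\kappa_{2j}/(2j-1)!!$ for $j\ge2$. A scale mixture has $\kappa_{2j}(X)=(2j-1)!!\,\kappa_j(V)$, so

$$\mathsf k_1=\omega^2(1+\epsilon m_2),\qquad\mathsf k_j=\omega^{2j}\kappa_j(S^2)\quad(j\ge2).\tag{5}$$

These are smooth functions of $(\omega^2,\alpha,\beta,\gamma,\epsilon)$ near the point $(1,A,0,1,0)$.

**The truth.** Put $\rho_0=1-\epsilon/4+\epsilon^2/32$, $\rho_{k+1}=(1+\epsilon k)/\rho_k$ and $m_k^*=e_k/(\rho_1\cdots\rho_k)$. By Lemma 1(a), $m^*_{2j}=c^jL(y^j)$. Hence (5) holds for $f$ with $\omega=1$, where the cumulants are computed formally from the $m^*_{2j}$. The recurrence for $e_k$ gives

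$$(1+\epsilon k)m^*_{k+1}=A\rho_km^*_k+km^*_{k-1}.\tag{6}$$

Induction on $k$ gives

$$\rho_k=\rho_0+\tfrac12\epsilon k-\tfrac18\epsilon^2k(k-1)+O(\epsilon^3).$$

**Their difference.** For bounded $\alpha_1,\beta_1,\gamma_1$, take

$$\alpha=A\rho_0+A\epsilon^2\alpha_1,\qquad\beta=\tfrac12A\epsilon+A\epsilon^2\beta_1,\qquad\gamma=1+\epsilon^2\gamma_1.\tag{7}$$

Subtracting (6) from (3) gives $m_k-m_k^*=\epsilon^2\delta_k+O(\epsilon^3)$, where $\delta_0=0$ and

$$\delta_{k+1}=A\delta_k+k\delta_{k-1}+A\{\alpha_1+\beta_1k+\tfrac18k(k-1)\}e_k-\gamma_1e_{k+1}.$$

Write $\sum\delta_kz^k/k!=Q(z)e^{Az+z^2/2}$. Then $Q(0)=0$ and

$$Q'(z)=A\alpha_1+A\beta_1z(A+z)+\tfrac18Az^2\{(A+z)^2+1\}-\gamma_1(A+z).$$

Thus $\delta_k=Q(\partial_A)e_k$, with the coefficients of $Q$ held fixed.

The formal series $\log\sum_jm_{2j}(u/2)^j/j!$ generates the cumulants of $S^2/2$. Coefficient by coefficient, it differs from its starred version by $\epsilon^2Q(\partial_A)\psi/\psi+O(\epsilon^3)$, where

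$$\psi=\mathbb Ee^{u(A+Z)^2/2}=(1-u)^{-1/2}e^{A^2\xi/2},\qquad\xi=\frac u{1-u}.$$

For $k=1,\dots,5$, the ratios $\partial_A^k\psi/\psi$ are

$$A\xi,\quad\xi+\nu\xi^2,\quad A(3\xi^2+\nu\xi^3),\quad3\xi^2+6\nu\xi^3+\nu^2\xi^4,\quad A(15\xi^3+10\nu\xi^4+\nu^2\xi^5).$$

Therefore $Q(\partial_A)\psi/\psi=R+\alpha_1D_\alpha+\beta_1D_\beta+\gamma_1D_\gamma$, with

$$\begin{aligned}
D_\alpha&=\nu\xi,\\
D_\beta&=\nu\{\tfrac12\xi+(1+\tfrac\nu2)\xi^2+\tfrac\nu3\xi^3\},\\
D_\gamma&=-(\nu+\tfrac12)\xi-\tfrac\nu2\xi^2,\\
R&=\tfrac\nu8\{(\nu+\tfrac52)\xi^2+(3+\tfrac{10\nu}3+\tfrac{\nu^2}3)\xi^3+(2\nu+\tfrac{\nu^2}2)\xi^4+\tfrac{\nu^2}5\xi^5\}.
\end{aligned}$$

The same calculation shows that $D_\alpha/A$, $D_\beta/A$ and $D_\gamma$ are the partial derivatives of the series in $\alpha,\beta,\gamma$ at the point $(1,A,0,1,0)$.

**Local coordinates.** We have $u=\xi-\xi^2+\xi^3-\xi^4+\xi^5-\cdots$. The series $u,D_\alpha,D_\beta$ are independent modulo $\xi^4$, since their determinant is $\nu^2(1+5\nu/6)$. The series $u,D_\alpha,D_\beta,D_\gamma$ are independent modulo $\xi^5$, since the last three span $\xi,\xi^2,\xi^3$. Also $\mathsf k_1=\omega^2$ at $\epsilon=0$. So both maps

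$$(\omega^2,\alpha,\beta)\mapsto(\mathsf k_1,\mathsf k_2,\mathsf k_3)\ \text{ at }\gamma=1,\qquad(\omega^2,\alpha,\beta,\gamma)\mapsto(\mathsf k_1,\dots,\mathsf k_4)\tag{8}$$

have nonsingular Jacobians at that point. For small $\epsilon$ they are invertible on a fixed neighborhood, with uniformly Lipschitz inverses.

### A.2 Proof of Proposition 2

**Construction.** At $\omega=1$ and $\alpha_1=\beta_1=\gamma_1=0$, each $\mathsf k_j$ is within $O(\epsilon^2)$ of its value under $f$. Inverting (8) gives parameters of the form (7) that match three or four of the $\mathsf k_j$ exactly. The equation for $\mathsf k_1$ forces $\omega^2=1+O(\epsilon^3)$.

Solving (4) gives $u_0=\frac12-A/(8\sqrt c)+O(\epsilon)$ and $\pi-u_0=A/(2\sqrt c)+O(\epsilon)$. These are valid parameters for large $c$, with $\sigma_1^2=\omega^2/u_0$ and $\sigma_2^2=\omega^2/(1-u_0)$. We take the common mean to be zero, so all odd cumulants vanish.

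**First discrepancy.** For $g_7$, the coefficients of $u^2$ and $u^3$ in $R+\alpha_1D_\alpha+\beta_1D_\beta$ are $O(\epsilon)$. Let $\ell$ be the linear functional on series modulo $\xi^5$ whose values on $\xi,\dots,\xi^4$ are

$$0,\qquad-\frac{2\nu}{5\nu+6},\qquad\frac{3\nu+6}{5\nu+6},\qquad1.$$

It annihilates $u$, $D_\alpha$ and $D_\beta$, and $\ell(u^4)=1$. So the coefficient of $u^4$ is, up to $O(\epsilon)$,

$$\ell(R)=\frac{\nu(7\nu^3+46\nu^2+72\nu+36)}{16(5\nu+6)}.$$

For $g_9$, use the functional with values $0,0,0,1,1$ on $\xi,\dots,\xi^5$. It annihilates $u$ and all three $D$'s. So the coefficient of $u^5$ is $\nu^2(7\nu+20)/80+O(\epsilon)$.

Multiplying the coefficient of $u^j$ by $(2j)!\,c^{-j-2}$ gives the leading discrepancy in $\kappa_{2j}$. This proves the two formulas. It also shows that every fixed $\kappa_{2j}$ differs by $O(c^{-j-2})$.

**Hellinger distance.** The truth and each twin are mixtures of laws $\mathcal N(M,1+Y)$ in which $\varrho=|M|+|Y|^{1/2}$ satisfies $\mathbb E\varrho^k=O(c^{-k/2})$ for every fixed $k$. For the twins this follows from (3). A component has Hermite coefficients

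$$\Big|\sum_i\binom k{2i}(2i-1)!!\,Y^iM^{k-2i}\Big|\le\varrho^k\,\mathbb E(1+|Z|)^k\le(C_1\varrho)^k\sqrt{k!}.$$

Discard the components with $\varrho>1/(2C_1)$. Their mass is smaller than every power of $1/c$. Call the remaining subdensities $\tilde f,\tilde g$, and put $a_k=\int\mathrm{He}_k\tilde f$ and $b_k=\int\mathrm{He}_k\tilde g$.

For $k\ge15$, both $|a_k|$ and $|b_k|$ are at most $C2^{-k}\sqrt{k!}\,c^{-15/2}$. For $k\le14$, the cumulant bounds give $|a_k-b_k|=O(c^{-6})$ for $g_7$ and $O(c^{-7})$ for $g_9$.

For $|w|\le1$, the average of the densities of $\mathcal N(\pm Aw,1+w^2)$ satisfies

$$\text{average density}\ \ge\ 2^{-1/2}e^{-\lambda}\varphi.\tag{9}$$

Hence $\tilde f\ge\varphi/C$. By Parseval's identity,

$$H^2(f,g)\le C\int\frac{(\tilde f-\tilde g)^2}{\varphi}+O(c^{-15})=C\sum_k\frac{(a_k-b_k)^2}{k!}+O(c^{-15}).$$

The two bounds follow. ∎

### A.3 Proof of Proposition 3

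Suppose not. Then along a sequence $c\to\infty$ there are rivals whose first twelve moments are within $o(c^{-6})$ of those of $f$ in the supplied case, or within $o(c^{-7})$ in the learned case. The same holds for cumulants.

By (5), $\mathbb EV\to1$, and the first six moments of $Y=c(V-\mathbb EV)$ converge to those of $(A+Z)^2-\nu-1$. Since $\mathbb EV\ge\pi_0^2\max_i\sigma_i^2$, the type variances are bounded.

**The concentration diverges.** Suppose $c'$ is bounded along a subsequence. The density of $U$ on $[\frac14,\frac34]$ is then at least a constant times $c'$. The variable $V$ is quadratic in $U$, with leading coefficient $\sigma_1^2+\sigma_2^2\ge\mathbb EV$. So $\mathbb E(V-\mathbb EV)^6\gtrsim c'$, and therefore $c'=O(c^{-6})$.

As $\mathbb EU(1-U)\le c'$, we get $c\min(U,1-U)\to0$ in probability. Any weak limit of $Y$ is therefore supported on at most two points. By the sixth-moment bound it shares four moments with $(A+Z)^2-\nu-1$. This is impossible, because the square of a quadratic vanishing at those points has positive mean under any continuous law.

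**The rival approaches the twin.** Since $c'\to\infty$ and $\pi\in[\pi_0,1-\pi_0]$, the standardized membership $G$ converges to $Z$ in all moments. We can write

$$Y=P(G^2-1)+2BG,\qquad P=\omega^2c\operatorname{Var}T,\quad B=\omega^2c\,\mathbb ET\sqrt{\operatorname{Var}T}.$$

The variance of $Y$ is bounded, so $P$ and $B$ are bounded. Pass to a subsequence on which they converge. The limit of $Y$ has cumulants $2^{j-1}(j-1)!\,s_j$ for $j\ge2$, where $s_j=P^j+jB^2P^{j-2}$. Hence $s_j=1+j\nu$ for $2\le j\le5$.

The identity $s_{j+2}-2Ps_{j+1}+P^2s_j=0$ now gives

$$(1-P)\{1+(j+2)\nu-P(1+j\nu)\}=0,\qquad j=2,3.$$

The second factors cannot both vanish, because $(1+4\nu)(1+3\nu)\ne(1+5\nu)(1+2\nu)$. Thus $P\to1$ and $B^2\to\nu$.

From $\mathbb EV=\omega^2+(P+B^2/P)/c$ we obtain $\omega\to1$. Then $c\operatorname{Var}T\to1$ and, after swapping labels if necessary, $\sqrt c\,\mathbb ET\to A$. In particular $\pi-u_0\to0$. Since

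$$\operatorname{Var}T=\frac{\pi(1-\pi)}{u_0(1-u_0)(c'+1)},$$

we get $\gamma\to1$. By (4), $\alpha\to A$ and $\beta\to0$.

**Contradiction.** The rival now lies in the neighborhood where (8) is invertible. In either case its image under the relevant map is within $o(c^{-3})$ of the twin's. So its parameters, and its next normalized cumulant ($\mathsf k_4$ or $\mathsf k_5$), are within $o(c^{-3})$ of the twin's.

By assumption that cumulant is within $o(c^{-2})$ of its value under $f$. Proposition 2 puts the twin's at a distance of exact order $c^{-2}$ from that value, a contradiction. ∎

### A.4 Proofs of Theorem 4 and Corollary 5

Every test of $f$ against $g$ has summed error at least $1-\sqrt{2nH^2(f,g)}$. Proposition 2 therefore gives both lower bounds. The corollary follows by thresholding the estimator at $A/2$.

For the upper bounds, let $\delta$ be the moment gap in Proposition 3. Accept $f$ when each of the first twelve sample moments is within $\delta/2$ of its value under $f$.

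Choose a constant $R_0$ so that $\mathbb P(X^2\ge24/\pi_0)\ge\pi_0/4$ for every rival with $\max(|\mu|,\sigma_1,\sigma_2)>R_0$. This is possible because each of $U$ and $1-U$ is at least $\pi_0/2$ with probability at least $\pi_0/2$. For these rivals the sample second moment is at least $3$ with probability tending uniformly to one, while $\mathbb E_fX^2\to1$. So the test rejects $f$.

Under $f$ and all remaining rivals, the moments of order $24$ are uniformly bounded. Chebyshev's inequality bounds the errors by $C/(n\delta^2)$. ∎

## B Proofs for Section 5

### B.1 Polynomial inequalities

Let $\|\cdot\|$ be the $L^2$ norm of $\mathrm{Beta}(a,b)$ and put $s=a+b$. Decompose a polynomial as $q=\sum_mq_{[m]}$ in the Jacobi basis. Then

$$\mathbb E\big[\{y(1-y)\}^k(q^{(k)})^2\big]=\sum_mm(m-1)\cdots(m-k+1)\,(m+s-1)_k\,\|q_{[m]}\|^2.\tag{10}$$

For $k=1$ this is the eigenvalue identity for the Jacobi operator. It iterates because differentiating a Jacobi polynomial raises both parameters by one (Szegő, 1975, Chapter IV).

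**Lemma 9.** *Let $p,q$ have degree at most $m$, where $m\ge1$, and put $M=2(m+s)^2/b$. Then $\|yq'\|\le M\|q\|$, and for every integer $k\ge0$,*

$$|\mathsf B_{a+k,s}(pq)|\le\|p\|\,\|q\|\prod_{i<k}\Big(1+\frac{2M}{a+i}\Big).$$

*Proof.* Put

$$I_0=\mathbb E[y(1-y)q'^2],\qquad I_1=\mathbb E[y^2q'^2],\qquad I_2=\mathbb E[y^2(1-y)^2q''^2].$$

By (10), $I_0\le(m+s)^2\|q\|^2$ and $I_2\le(m-1)(m+s)I_0$. Integration by parts and Cauchy–Schwarz give

$$bI_1\le(a+1)I_0+2\sqrt{I_1I_2}\le(a+1)I_0+\tfrac b2I_1+\tfrac2bI_2.$$

Thus $b^2I_1\le4(m+s)^2I_0$, which proves the first claim.

Let $D=y\,d/dy$. Checking on monomials shows that

$$\mathsf B_{a+k,s}=\mathsf B_{a,s}\circ\prod_{i<k}\Big(1+\frac D{a+i}\Big).$$

The operator $D$ does not raise degrees. By Leibniz's rule and the first claim, $|\mathsf B_{a,s}(D^l(pq))|\le(2M)^l\|p\|\|q\|$ for every $l$. Expanding the product finishes the proof. ∎

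### B.2 Proof of Proposition 6

We use the truncated Hausdorff moment theorem (Schmüdgen, 2017, Chapter 10). If $L(1)=1$, and $L(yq^2)\ge0$ and $L((1-y)q^2)\ge0$ whenever $\deg q\le N$, then $L$ agrees through degree $2N+1$ with a probability measure on $[0,1]$.

**Positivity.** Checking on monomials gives

$$\begin{aligned}
(r+\tfrac12)L(yq^2)&=\mathbb E\big[(K+\tfrac12)\,\mathsf B_{K+3/2,\,r+3/2}(q^2)\big],\\
(r+\tfrac12)L((1-y)q^2)&=\mathbb E\big[(r-K)\,\mathsf B_{K+1/2,\,r+3/2}(q^2)\big].
\end{aligned}$$

Let $k_0=\lfloor r/2\rfloor$. In both sums the terms with $K\le k_0$ are nonnegative. The term $K=k_0$ uses a Beta law with $a\ge r/4$ and $b\ge r/2$. Since $N\ge r+2$, Lemma 9 applies to this law with $M\le16N^2/r$.

Compare the term $K=k_0+k$ with the term $K=k_0$ in absolute value.

- The Poisson probability changes by a factor at most $(2\lambda/r)^k$.
- The linear weight changes by a factor at most $1+k\le2^k$.
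- The functional changes by a factor at most $(129N^2/r^2)^k$.

The product is at most $(516\lambda N^2/r^3)^k\le2^{-k}$. So the terms beyond $k_0$ total at most the term at $k_0$ in absolute value, and both sums are nonnegative.

Let $V-1$ have the resulting law on $[0,1]$, and let $g$ be the law of $\sqrt VZ$. Then $g\in\mathcal I$, and by Lemma 1(a) it matches $4N+3$ moments of $f$.

**Total variation.** Under both laws, $X/\sqrt2$ is a mixture of laws $\mathcal N(m,1+y)$ with $m^2\le\lambda$ and $-\frac12\le y\le0$. The Hermite moments $a_k$ of such a component satisfy

$$\sum_k\Big(\frac32\Big)^k\frac{a_k^2}{k!}=\Big(1-\frac{9y^2}4\Big)^{-1/2}\exp\Big(\frac{3m^2/2}{1-3y/2}\Big)\le2e^{3\lambda/2}.$$

The identity is Parseval's formula for $\mathcal N(m\sqrt{3/2},\,1+3y/2)$. By convexity the bound also holds for mixtures. The Hermite moments of the two laws agree through order $4N+3$, so Cauchy–Schwarz and Parseval give

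$$\mathrm{TV}(f,g)\le\{2e^{3\lambda/2}(2/3)^{4N+4}\}^{1/2}\le e^{-N/2},$$

using $\lambda\le N/4$. ∎

### B.3 Proof of Proposition 7

From now on $\|\cdot\|$ refers to $\mathrm{Beta}(\frac12,r)$. Write $t_j=L(y^j)=w_j\Lambda_j$, where $w_j=(\frac12)_j/(r+\frac12)_j$ and

$$\Lambda_j=\frac{\mathbb E(A+Z)^{2j}}{\mathbb EZ^{2j}}=\sum_{k\le j}\frac{j!}{(j-k)!}\frac{(4\lambda)^k}{(2k)!}=\mathbb E\prod_{i<K}\Big(1+\frac j{i+1/2}\Big).$$

The sum gives $1\le\Lambda_j\le e^{2\sqrt{\lambda j}}$. If $v=\sqrt{\lambda j}$ lies in $[1,j/2]$, the term $k=\lfloor v\rfloor$ and Stirling's bound give

$$\Lambda_j\ge e^{2v-2\lambda-3}/\sqrt{2v}.$$

Also $1\le w_j/w_{j'}\le(j'/j)^r$ for $1\le j\le j'$.

Let $p,q$ have degree at most $m$, where $m\ge r+\frac12$. Then $2M\le16m^2/r$ in Lemma 9, and the product formula for $\Lambda_j$ gives

$$|L(pq)|\le\Lambda_{\lceil16m^2/r\rceil}\|p\|\|q\|\le e^{10dm/\sqrt r}\|p\|\|q\|.\tag{11}$$

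**Step 1: a negative square.** Let $J=\lceil50r^2/\lambda\rceil\le51r^2/\lambda$ and $u=\sqrt{2J\lambda}\in[10r,11r]$. The bounds above give

$$\Lambda_{2J}\le e^{2u},\qquad e^{9u}\le\Lambda_{50J}\le e^{10u},\qquad\Lambda_{98J}\le e^{14u}.$$

Hence $t_{50J}^2/(t_{2J}t_{98J})\ge25^{-r}e^{2u}\ge2$. Put $\theta=t_{50J}/t_{2J}\le e^{110r}$ and $q=\theta y^J-y^{49J}$. Then

$$L(q^2)=t_{98J}-t_{50J}^2/t_{2J}\le-w_{98J}.$$

Let $Q=\theta w_{2J}^{1/2}+w_{98J}^{1/2}$. We have $\|q\|\le Q\le e^{113r}w_{98J}^{1/2}$, so

$$L(q^2)\le-e^{-226r}Q^2.\tag{12}$$

**Step 2: lowering the degree.** Let $\Pi_m$ be orthogonal projection onto polynomials of degree at most $m$. We claim that

$$\|y^j-\Pi_my^j\|\le w_{2j}^{1/2}e^{1-m^2/(32j)}\qquad\text{if }m^2\ge32j(r+1).\tag{13}$$

This is trivial for $m\ge j$. Otherwise take $k=\lfloor m^2/(32j)\rfloor$, so that $r\le k\le m/2$. For the polynomial $y^j$, the left side of (10) is at most

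$$j^{2k}w_{2j}\frac{(r)_k}{(2j-k+\frac12)_k}\le w_{2j}(2kj)^k.$$

On the right side, each component of degree above $m$ has multiplier at least $(m^2/2)^k$. The squared error is therefore at most $w_{2j}(4kj/m^2)^k\le w_{2j}8^{-k}$, which proves (13).

Now set $N=\lceil\Gamma r^{3/2}/d\rceil$ for a large absolute constant $\Gamma$. Note that $N\ge r+\frac12$. Split $q$ into the blocks $q_0=\Pi_Nq$ and $q_l=(\Pi_{(l+1)N}-\Pi_{lN})q$ for $l\ge1$. Every block has norm at most $Q$, and (13) gives

$$\|q_l\|\le Q\exp(1-l^2\Gamma^2r/80000),\qquad l\ge1.$$

Apply (11) to each pair of blocks, and group the pairs by the larger index:

$$|L(q^2)-L(q_0^2)|\le Q^2\sum_{l\ge1}(2l+1)\exp\Big(1+40\Gamma rl-\frac{l^2\Gamma^2r}{80000}\Big).$$

For $\Gamma$ large enough, the sum is at most $\delta_0:=\frac12e^{-226r}$. By (12), the nonnegative polynomial $P=(q_0/Q)^2=\sum_{i\le2N}P_iy^i$ satisfies $L(P)\le-\delta_0$.

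The Beta density is at least $2^{-r}$ on $(0,\frac12]$, and $\|q_0/Q\|\le1$. Expanding $q_0/Q$ in Legendre polynomials on that interval gives $\sum|P_i|\le e^{CN}$.

**Step 3: a bounded statistic.** Define

$$h(x)=\sum_iP_i\,\frac{\mathrm{He}_{2i}(x)}{(2i-1)!!}.$$

Then $\mathbb E_fh=L(P)\le-\delta_0$, while $\mathbb Eh(\sqrt vZ)=P(v-1)\ge0$ for every $v>0$. From $|\mathrm{He}_{2i}(x)|\le\mathbb E(x^2+Z^2)^i$ we get

$$|h(x)|\le e^{C_2N}(1+x^2/N)^{2N}.$$

Let $R^2=\Gamma'N$, with $\Gamma'$ a large absolute constant, and put $h_0=e^{C_2N+R^2/100}$. Then $|h|\le h_0$ on $[-R,R]$, and $|h(x)|\le e^{C_2N+x^2/100}$ outside. Let $\tilde h$ equal $h$ on $[-R,R]$ and equal

$$h_1=h_0/\mathbb P(2|Z|>R)\le e^{C_2N+R^2/6}$$

elsewhere. There are three expectations to bound.

- For $v\ge4$, $\mathbb E\tilde h(\sqrt vZ)\ge h_1\mathbb P(2|Z|>R)-h_0=0$.
- For $v<4$, $\mathbb E\tilde h(\sqrt vZ)\ge P(v-1)-\mathbb E\big[e^{C_2N+4Z^2/100}\,\mathbf 1\{2|Z|>R\}\big]\ge-Ce^{C_2N-R^2/10}$.
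- Under $f$, $\mathbb Ee^{X^2/5}\le\sqrt5\,e^{A^2}\le\sqrt5\,e^N$. Hence $\mathbb E_f|\tilde h-h|\le2\sqrt5\,e^{(C_2+1)N-R^2/30}$.

For $\Gamma'$ large enough, both error terms are below $\delta_0/4$. Every centered scale mixture $G$ then satisfies $\mathbb E_G\tilde h-\mathbb E_f\tilde h\ge\delta_0/2$.

Since $\deg h\le4N$, the total variation of the function $\tilde h$ is at most $(8N+4)h_1\le e^{CN}$. Integration by parts gives $\sup|F-G|\ge e^{-CN}$.

**Step 4: an unknown center.** Suppose $G$ is centered at $\mu$, and put $\delta=\sup|F-G|$. Then $|F(\mu)-\frac12|\le\delta$, so (9) gives $\min(|\mu|,1)\le Ce^\lambda\delta$.

Since $\lambda\le N$, we are done if $|\mu|\ge1$. Otherwise, because $f\le1$, the recentered law is within $\delta+|\mu|\le(1+Ce^\lambda)\delta$ of $F$. Step 3 then gives $\delta\ge e^{-CN}$ with a larger $C$. As $N=O(c^{3/2}/d)$, the proposition follows. ∎

### B.4 Proof of Theorem 8

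For every $g\in\mathcal I$ we have $n^*(\mathcal I)\ge1/\{2\,\mathrm{TV}(f,g)\}$. If $\lfloor r^{3/2}/(33d)\rfloor\ge2r$, Proposition 6 gives the lower bound. Otherwise $r^{3/2}/d\le83r$. In that case Lemma 1(b) and the Chernoff bound $\mathbb P(K\ge r)\le e^{-r/6}$, valid for $\lambda\le r/2$, give it.

The middle inequality holds because $\mathcal I\subset\mathcal S$.

For the upper bound, let $\delta=\exp(-Cc^{3/2}/d)$ be the distance in Proposition 7. Reject $f$ when the empirical distribution function is more than $\delta/2$ from $F$ in supremum norm. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), each error probability is at most $2e^{-n\delta^2/2}$, uniformly over $\mathcal S$. Thus $n=\lceil5/\delta^2\rceil$ suffices. ∎
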